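# Near-Optimal Local Gaussian Process Designs in Logarithmic Time for Matérn Correlations of Non-Integer Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Local Gaussian process approximation predicts at a location from $n$ of the $N$ available runs. Ideally these are the $n$ runs giving the smallest predictive variance, but in practice they are chosen by distance or by a greedy search. This paper shows that the ideal can be approached in time essentially logarithmic in $N$, for every design. Fix the input dimension $d$ and a non-integer Matérn smoothness $\nu$, and take the correlation parameters and noise variances as given. After $O(N\log N)$ preprocessing, for any new location and any $n\ge n_0$, the proposed method returns at most $n$ runs. Their predictive variance is at most $1+Ct/n$ times that of the best $t$ runs, simultaneously for all $t$. For any fixed $\delta>0$, a query takes $O(n^{2+\delta}(n+\log\log N)\log N)$ operations in exact real arithmetic. The constants are large but depend only on $d$, $\nu$ and $\delta$. For $d\ge2$ and $\nu>1$, no such guarantee holds for nearest neighbors, or for one-point greedy search started from the nearest run. The same result for the Gaussian correlation would solve Hopcroft's incidence problem in near-linear time.

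## 1 Introduction

Gaussian process (GP) models are the standard emulators for expensive computer simulations. Exact prediction from $N$ runs requires factoring an $N\times N$ matrix, which is out of reach for large experiments. A widely used remedy is to predict at each location $x$ from a small sub-design chosen for that location (Gramacy and Apley, 2015). The same selection problem arises in each factor of the likelihood approximation of Vecchia (1988).

The best sub-design of size $n$ minimizes the predictive variance at $x$ over $\binom Nn$ subsets. Gramacy and Apley (2015) replaced this minimization by a greedy search that adds one point at a time. Gramacy and Haaland (2016) accelerated the search heuristically, and Huan et al. (2025) applied it to sparse Cholesky factorization. Sung, Gramacy and Haaland (2018) showed that candidates far from $x$ and from the current sub-design can be discarded without changing the greedy choice. They noted that the savings shrink as the correlation length grows, and they raised the question of selecting several points per stage efficiently.

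That work leaves open whether a search examining very few candidates can come close to the *best* sub-design. Screening results (Stein, 2002; Schäfer, Katzfuss and Owhadi, 2021) and risk bounds for nearest neighbors (Allison, Maciazek and Stephenson, 2026) require regularly spread or randomly sampled sites. Guarantees for greedy regression (Das and Kempe, 2011) involve quantities such as the smallest sparse eigenvalue of the correlation matrix, which degenerates as sites approach each other. Penalized selection has also been proposed (Cuevas-Pacheco and Acosta, 2026). For general matrices, subset selection is NP-hard (Natarajan, 1995).

In this paper the question is answered positively for Matérn correlations of fixed non-integer smoothness, in fixed dimension and with given parameters. For $n\ge n_0$, the *landmark method* examines $O(n^{1+\delta}\log N)$ candidates per stage. It returns a sub-design $S$ of at most $n$ points whose predictive variance satisfies
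$$V_S(x)\le\Big(1+\frac{C|T|}{n}\Big)V_T(x)\qquad\text{for every subset }T\text{ of the design.}$$
Thus $S$ is within a constant factor of the best $n$ points, and within a factor $1+\varepsilon$ of the best $\varepsilon n/C$ points. Neither the constant nor the running time depends on the spacing of the design, the correlation length or the noise variances.

The main outside tool is the finiteness principle for Whitney's extension problem (Fefferman, 2005). The closest algorithmic precedent is Fefferman and Klartag (2009), who compute interpolants of nearly minimal $C^m$ norm with $O(N\log N)$ preprocessing and $O(\log N)$ queries. Their criterion is a supremum norm, which boundedly many points determine up to a constant. Kriging variance can keep falling as points are added, so the search here has to adapt to the points already chosen.

Section 2 fixes the model. Section 3 presents the method, its guarantee and a version for Vecchia approximation. Section 4 gives two examples, and Section 5 discusses limitations. Proofs are in the Appendices.

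## 2 Preliminaries

### 2.1 Gaussian Process Model

Let $X_N$ be a set of $N\ge3$ distinct points in a bounded region $\Omega\subset\mathbb R^d$. The responses are $Y(u)=Z(u)+\tau_ue_u$. The $e_u$ are standard normal, independent of each other and of $Z$. The noise levels $\tau_u\ge0$ are arbitrary and known, so deterministic simulators are included. Set $\tau_u=0$ off the design.

The process $Z$ is a centered GP with covariance $\sigma^2\phi(|\Theta(u-v)|)$, where $\Theta$ is invertible and
$$\phi(r)=\frac{2^{1-\nu}}{\Gamma(\nu)}r^\nu K_\nu(r)=\frac2{\Gamma(\nu)}\int_0^\infty t^{2\nu}e^{-t^2}e^{-r^2/(4t^2)}\,\frac{dt}t. \tag{1}$$
Throughout, $\nu>0$ **is not an integer**, $q=\lfloor\nu\rfloor$ and $m=\nu+d/2$. All bounds below are uniform over $\Omega$, the design and the noise levels. After a change of variables we may therefore take $\sigma=1$, $\Theta=I$ and $\Omega\subset[1,\infty)^d$. Write $\Phi(u,v)=\phi(|u-v|)$.

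The native space of $\Phi$ is the Sobolev space $H^m(\mathbb R^d)$ (Wendland, 2004). It embeds in the Hölder space $C^\nu(\mathbb R^d)$, whose norm is
$$\|g\|_{C^\nu}=\sum_{|\alpha|\le q}\sup|\partial^\alpha g|+[g]_\nu .$$
For $q<s<q+1$, $[g]_s$ denotes the sum of the $(s-q)$-Hölder seminorms of the derivatives of order $q$.

Fix $\delta\in(0,1]$. Unless stated otherwise, constants, including those in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $d,\nu,\delta$. Operations are counted in exact real arithmetic. Elementary functions, rounding, evaluation of $\phi$, and finding the smallest dyadic cube containing two points have unit cost. The last convention is the usual one for quadtrees (Har-Peled, 2011).

### 2.2 Local Gaussian Process Approximation

For $x\in\Omega\setminus X_N$ and $S\subset X_N$, let
$$V_S=V_S(x)=\operatorname{Var}\{Z(x)\mid Y(u),\,u\in S\}>0,\qquad V_n^*=\min_{T\subset X_N,\ |T|\le n}V_T .$$
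The *greedy search* starts from the point nearest to $x$ and repeatedly adds the $u$ that minimizes $V_{S\cup\{u\}}$. The maximum distance method of Sung, Gramacy and Haaland (2018) returns this same sub-design.

### 2.3 The Finiteness Principle

The following result is due to Fefferman (2005). It appears in this form as Theorem 1.1 of Shvartsman (2008).

**Finiteness principle.** *There are $k$ and $C$, depending only on $d$ and $\nu$, with the following property. Let $E\subset\mathbb R^d$ be finite, $f:E\to\mathbb R$ and $\tau:E\to[0,\infty)$. Suppose that every $A\subset E$ with $|A|\le k$ admits a function $g_A$ with $\|g_A\|_{C^\nu}\le1$ and $|g_A-f|\le\tau$ on $A$. Then some $g$ has $\|g\|_{C^\nu}\le C$ and $|g-f|\le C\tau$ on $E$.*

For $\nu<1$ this is elementary with $k=2$: truncate $\min_u\{f(u)+\tau_u+|\cdot-u|^\nu\}$ to $[-1,1]$.

## 3 Near-Optimal Search in Local Gaussian Process

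Section 3.1 shows that a sub-design far from optimal can always be improved by a batch of bounded size. Section 3.2 shows how to find such a batch among few candidates.

### 3.1 Batch Selection

A *combination* $\lambda=(\lambda_u)$ is a finitely supported family of real weights. Write $\lambda(g)=\sum_u\lambda_ug(u)$, and let $1_A\lambda$ be the restriction of $\lambda$ to $A$. Define
$$\langle\lambda,\mu\rangle=\operatorname{Cov}\{\lambda(Y),\mu(Y)\},\qquad\|\lambda\|^2=\langle\lambda,\lambda\rangle,\qquad\|\lambda\|_*=\sup_{\|g\|_{C^\nu}\le1}\lambda(g)+\sum_u\tau_u|\lambda_u|.$$

A *predictor* is a combination supported on $X_N\cup\{x\}$ with $\lambda_x=1$, so that $\lambda(Y)$ is the error of a linear prediction of $Z(x)$. Its mean squared error is $\|\lambda\|^2$. Its worst-case error, over the Hölder unit ball with noise bounded by $\tau$, is $\|\lambda\|_*$. Let $\lambda_S$ be the kriging predictor based on $S$, so that $\|\lambda_S\|^2=V_S$.

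**Proposition 1.** *Every combination satisfies $\|\lambda\|\lesssim\|\lambda\|_*\lesssim|\operatorname{supp}\lambda|^{1/2}\|\lambda\|$.*

For a current sub-design $S$, put
$$\psi_S(u)=\frac{\lambda_S(\Phi(u,\cdot))}{\sqrt{V_S}},\qquad f_S=\begin{cases}\psi_S&\text{on }X_N\setminus S,\\0&\text{on }S\cup\{x\},\end{cases}$$
and
$$\Delta_S=\sup\{\mu(f_S):\operatorname{supp}\mu\subset X_N\cup\{x\},\ \|\mu\|_*\le1\}.$$
The next proposition shows that $\Delta_S$ measures the remaining potential for variance reduction.

**Proposition 2.**

*(a) Every predictor $\lambda$ satisfies $\Delta_S\ge(\sqrt{V_S}-\|\lambda\|)/\|\lambda\|_*$.*

*(b) Some $\mu$ supported on at most $k$ points of $X_N\cup\{x\}$ has $\|\mu\|_*\le1$ and $\mu(f_S)\gtrsim\Delta_S$.*

*(c) If $B\subset X_N$, and $\xi$ is supported on $S\cup B\cup\{x\}$ with $\|\xi\|\le1$, then $V_S/V_{S\cup B}\ge1+\xi(f_S)^2$.*

So a useful batch of at most $k$ points exists. Finding it by enumeration would require examining about $N^k$ batches.

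### 3.2 Landmark Method

The idea is to store a few representative points for each region in a balanced hierarchy. Where $\psi_S$ is nearly polynomial, these points can stand in for all others in the region.

Fix an integer $p$ with $p+1-2\nu\ge4d/\delta$, and let $\Pi$ be the polynomials of degree at most $p$. Fix an odd integer $M>dk^2$. The *grids* are the $M$ translates of the system of half-open dyadic cubes by $(j/M)(1,\dots,1)$, $0\le j<M$. Let $\ell(Q)$ be the side of a cube $Q$. For a grid $\mathcal D$, define
$$|\lambda|_Q=\sup\Big\{\lambda(1_QP):P\in\Pi,\ \sup_Q|P|\le1\Big\},\qquad\|\lambda\|_{\mathcal D}=\sum_{Q\in\mathcal D,\ \ell(Q)\le1}\ell(Q)^\nu|\lambda|_Q+\sum_u\tau_u|\lambda_u|.$$

**Proposition 3.** *For every grid and every combination, $\|\lambda\|_*\lesssim\|\lambda\|_{\mathcal D}$. If $|\operatorname{supp}\lambda|\le k$, then $\|\lambda\|_{\mathcal D}\lesssim\|\lambda\|_*$ for at least one grid.*

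A *ring* $G=Q_G\setminus Q_G^\circ$ is specified by a cube $Q_G\in\mathcal D$ and a *hole* $Q_G^\circ$, which is empty or a proper dyadic subcube. The ring *owns* the cubes of $\mathcal D$ that are contained in $Q_G$ but not in $Q_G^\circ$. In each grid, fix a cube $Q_0\supset\Omega$.

**Proposition 4.** *Fix a grid and an integer $t\ge1$. Let $E\subset Q_0$ be finite and nonempty, and let $f:E\to\mathbb R$. In $O(|E|\log(2|E|))$ operations one can build a tree of rings with root $Q_0$, and sets of landmarks $L(G)\subset E\cap G$ of size $O(1)$, with the following properties. Here constants may also depend on $t$.*

*(a) The tree has $O(|E|)$ nodes, bounded degree and depth $O(\log(2|E|))$. The children of an internal ring $G$ are disjoint subsets of $G$ covering $E\cap G$. A cube owned by a child is owned by $G$ and by no other child. Each leaf contains one point of $E$, which is its landmark.*

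*(b) Suppose a combination $\lambda$ has at most $t$ support points in $G$, all belonging to $E$. Then there is a combination $\zeta$, supported on $E\cap G$ and annihilating $\Pi$ and $f$, such that*
$$\operatorname{supp}(1_G\lambda+\zeta)\subset L(G),\qquad\|\zeta\|_{\mathcal D}\lesssim\|\lambda\|_{\mathcal D}.$$

It remains to identify the rings on which this replacement is harmless. Let $|S|\le n$, and set
$$\gamma=\tfrac12\min(\nu-q,\,q+1-\nu),\qquad\Lambda=n^{2/\gamma},\qquad\rho=n^{\delta/(2d)}.$$
Take a Euclidean minimum spanning tree of $S\cup\{x\}$. A *marker* is a pair $(s,b)$, where $s\in S\cup\{x\}$ and $b$ is either $1$ or the length of a spanning tree edge at $s$. A cube $Q$ of side $\ell\le2$ is *active* if some marker satisfies
$$\operatorname{dist}(s,Q)\le2\rho\ell,\qquad b/\Lambda\le\ell\le n\Lambda b. \tag{2}$$
There are $O(n)$ markers. Hence each grid has $O(n\rho^d\log n)=O(n^{1+\delta})$ active cubes, and they can be listed in that time.

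**Proposition 5.** *Let $n$ exceed a sufficiently large constant, and let the ring $G$ own no active cube. If $\zeta$ is supported in $G$ and annihilates $\Pi$, then $|\zeta(\psi_S)|\lesssim\|\zeta\|_{\mathcal D}/n$.*

Let $k'$ be $k$ times the bound on $|L(G)|$ for $t=k$. Let $b_0$ be $M$ times the bound on $|L(G)|$ for $t=k'$.

**Algorithm 1: Landmark search.**

0. *Preprocessing.* In each grid, apply Proposition 4 with $E=X_N$, $t=k$ and $f=0$.
1. Given $x$ and $n$, set $S=\emptyset$. Perform Steps 2–5 a total of $\lfloor n/b_0\rfloor$ times, and return $S$.
2. Compute $\lambda_S$ and the active cubes.
3. In each grid, call a ring *open* if it contains a point of $S\cup\{x\}$ or owns an active cube, and *closed* otherwise. The *terminal* rings are the open leaves and the closed children of open rings. Let the candidate set $\mathcal C$ consist of $x$ and the landmarks of the terminal rings.
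4. In each grid, apply Proposition 4 with $E=\mathcal C$, $t=k'$ and $f=f_S$. Let $B$ be the union over grids of the landmarks of the new roots, with $x$ removed.
5. Replace $S$ by $S\cup B$.

**Theorem 1.** *Fix $d\ge1$, a non-integer $\nu>0$ and $\delta\in(0,1]$. There are constants $n_0$ and $C$ such that the following holds for every design and all parameter values in the model of Section 2.1. Preprocessing takes $O(N\log N)$ operations and $O(N)$ storage. For any $x\in\Omega\setminus X_N$ and $n\ge n_0$, Algorithm 1 then takes*
$$O\big(n^{2+\delta}(n+\log\log N)\log N\big)$$
*operations and returns $S\subset X_N$ with $|S|\le n$ such that*
$$V_S(x)\le\|\lambda\|^2+\frac Cn\|\lambda\|_*^2\qquad\text{for every predictor }\lambda, \tag{3}$$
$$V_S(x)\le\Big(1+\frac{C|T|}n\Big)V_T(x)\qquad\text{for every }T\subset X_N. \tag{4}$$
*In particular, $V_S(x)\le(1+C)V_n^*$.*

Together with Proposition 1, inequality (3) shows that a convex problem determines the combinatorial optimum up to constants:
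$$V_n^*\asymp\min_{\lambda\text{ a predictor}}\big\{\|\lambda\|^2+\|\lambda\|_*^2/n\big\},\qquad n\ge n_0.$$

For $|T|\ge n$, the order of the factor in (4) cannot be improved by any method. Indeed, if all sites tend to $x$ and have unit noise, then $V_T\to1/(1+|T|)$ for every $T$.

The guarantee also transfers to any stationary covariance whose spectral density is within a factor $\kappa$ of the Matérn density. The variance of each combination changes by at most that factor. The same $S$ therefore satisfies (4) for the new covariance, with an extra factor $\kappa^2$.

Table 1 compares the methods. The entries "unbounded" are established in Section 4.1.

| Method | Candidates scored per stage | Worst case of $V_S/V_n^*$ over designs |
|---|---|---|
| Nearest neighbors | none | unbounded |
| Exhaustive greedy search | up to $N$ | unbounded |
| Maximum distance method | up to $N$, depending on $\Theta$ | unbounded |
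| Landmark method | $O(n^{1+\delta}\log N)$ | $O(1)$ |

*Table 1: Comparison for fixed $d\ge2$, non-integer $\nu>1$ and $n\ge n_0$.*

### 3.3 Ordered Designs

Order the design as $u_1,\dots,u_N$. A *pattern* $\mathbf T$ is a family of sets $T_i\subset\{u_1,\dots,u_{i-1}\}$. Its Vecchia approximation is the product of the conditional densities of $Y(u_i)$ given $Y(T_i)$. The Kullback–Leibler divergence from the true law to this approximation is (see Huan et al., 2025)
$$\operatorname{KL}(\mathbf T)=\frac12\sum_{i=1}^N\log\frac{\operatorname{Var}\{Y(u_i)\mid Y(T_i)\}}{\operatorname{Var}\{Y(u_i)\mid Y(u_1),\dots,Y(u_{i-1})\}}. \tag{5}$$

**Theorem 2.** *In the setting of Theorem 1, take any ordering and any $n\ge n_0$. In $O(Nn^{3+\delta}\log^2N)$ operations one can compute a pattern $\mathbf S$ with all $|S_i|\le n$ such that*
$$\operatorname{KL}(\mathbf S)\le\operatorname{KL}(\mathbf T)+\frac Cn\sum_{i=1}^N|T_i|\qquad\text{for every pattern }\mathbf T.$$

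## 4 Examples

Both examples are noise-free, and their constants may depend on $n$. The first shows that the usual methods lack the guarantee of Theorem 1. The second shows an obstacle to extending it to the Gaussian correlation.

### 4.1 Designs on which the usual searches fail

Let $d\ge2$, let $\nu>1$ be a non-integer, and fix $n\ge2$. Take $x=0$, and let $\mathbf e_1,\mathbf e_2$ be coordinate vectors. Averaging the responses at $\pm r\mathbf e_2$ and using Proposition 1 gives
$$V_{\{\pm r\mathbf e_2\}}\lesssim r^{2\min(\nu,2)},\qquad r\le1. \tag{6}$$

*Nearest neighbors.* Let the design consist of $\pm2h\mathbf e_2$ and $n$ points of the hyperplane $z_1=h$ at distance less than $2h$ from $0$. By reflection symmetry, $Z(0)-Z(2h\mathbf e_1)$ is uncorrelated with $Z(0)+Z(2h\mathbf e_1)$ and with all values on the hyperplane. The $n$ nearest neighbors therefore leave variance at least
$$\tfrac14\operatorname{Var}\{Z(0)-Z(2h\mathbf e_1)\}\asymp h^2.$$
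By (6), $V_2^*=o(h^2)$ as $h\to0$.

*Greedy search.* Write $Z_i=\partial_iZ(0)$. For a finite subset $D$ of the positive $\mathbf e_1$-axis, let
$$v(D)=\operatorname{Var}\{Z_1\mid Z(0),Z(D)\}.$$
The variables $Z(0),Z_1,Z_2,Z(D)$ are linearly independent because the spectral density is positive, so $v(D)>0$.

Appendix 6.8 constructs a set $D$ of $n-1$ points, all of which have nonzero weight in this regression. Thus $v(D')>v(D)$ for every proper subset $D'$. The residual given $D'$ must then be correlated with some $Z(u)$, $u\in D\setminus D'$, and adding this $u$ strictly reduces $v(D')$.

Take the design $\{h\mathbf e_1,\pm r\mathbf e_2\}\cup D$, where $r=h^a$ and $1/\min(\nu,2)<a<1$. As $h\to0$, in mean square,
$$\frac{Z(h\mathbf e_1)-Z(0)}h\to Z_1,\qquad\frac{Z(\pm r\mathbf e_2)-Z(h\mathbf e_1)}r\to\pm Z_2 .$$
For $S=\{h\mathbf e_1\}\cup D'$ it follows that $V_S/h^2\to v(D')$. Adding just one of $\pm r\mathbf e_2$ does not change this limit, since $Z_2$ is uncorrelated with $Z_1$ and with all values on the axis.

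For small $h$, the greedy search therefore selects $h\mathbf e_1$ and then all of $D$. Its variance is asymptotic to $v(D)h^2$, whereas $V_2^*=o(h^2)$ by (6). In both designs, Algorithm 1 achieves $o(h^2)$ when $n\ge n_0$.

### 4.2 The Gaussian correlation

Hopcroft's problem asks whether any of $N$ points in the plane lies on any of $N$ lines. It can be solved in $O(N^{4/3})$ operations (Chan and Zheng, 2022), and no near-linear algorithm is known. Suppose that the lines $z_2=a_iz_1+b_i$ are distinct and that all input numbers are integers bounded by $U\ge2$. Fix $n\ge2$ and an approximation factor $K$. Constants in this example may also depend on $K$.

On each line place $n$ design points, with abscissae $t_0+1,\dots,t_0+n$, where $t_0=100nU^2$. The slope from an input point $x$ to a design point of line $i$ is within $1/(4n)$ of $a_i$. If $x$ were collinear with design points from two different lines $i$ and $i'$, then $a_i=a_{i'}$. The segment between those design points would then be vertical or have slope at least $1/n$ away from $a_i$, a contradiction. Hence $x$ is collinear with $n$ design points exactly when it lies on an input line.

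Use the correlation $\exp(-|u-v|^2/\theta)$ with $\theta\ge2U^2$. Functions in the unit ball of its native space have $n$th directional derivatives of size $O(\theta^{-n/2})$. If $T$ consists of $n$ points collinear with $x$, polynomial interpolation along their line gives
$$V_T\le U^{O(1)}\theta^{-n}.$$

Let $S$ be any set of at most $n$ design points that is not of this kind. Either $|S|<n$, or some line through two of its points misses $x$. So $S$ is covered by at most $n-1$ lines that miss $x$. The product of their equations is a polynomial $P=\sum_\alpha P_\alpha z^\alpha$ that vanishes on $S$ and can be taken to have integer coefficients of size $U^{O(1)}$. In particular $|P(x)|\ge1$. The function $P(z)e^{-|z|^2/\theta}$ has squared native norm $\sum_\alpha P_\alpha^2\,\alpha!\,(\theta/2)^{|\alpha|}$, and therefore
$$V_S\ge U^{-O(1)}\theta^{1-n}.$$

Take $\theta$ to be a large enough power of $U$. If $x$ lies on an input line, every $S$ with $|S|\le n$ and $V_S\le KV_n^*$ consists of $n$ points collinear with $x$. An analogue of Theorem 1 for the Gaussian correlation would thus solve these instances of Hopcroft's problem in $O(N\log N)$ operations. This is a reduction, and does not give an unconditional lower bound.

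## 5 Conclusion and Discussion

For Matérn correlations of non-integer smoothness in fixed dimension, a local sub-design of size $n\ge n_0$ within a constant factor of the best can be found after examining $O(n^{2+\delta}\log N)$ candidates in total. Selecting in batches is what makes the guarantee uniform over designs. The landmarks make batch selection cheap, and the cost bound does not grow with the correlation length. For this family, that answers the two concerns of Sung, Gramacy and Haaland (2018) recalled in Section 1.

The result is one of complexity, and no numerical performance is claimed. The constants in the proof grow very rapidly with $d$ and $\nu$, and rounding errors are not analyzed. The correlation parameters must be fixed before preprocessing. Integer $\nu$ is not covered, because $H^m$ then fails to embed in $C^\nu$ and the exponent $\gamma$ vanishes. It would be useful to know how small the batches and landmark sets can be made for $\nu=3/2$ and $\nu=5/2$.

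## 6 Appendices

### 6.1 Proof of Proposition 1

We have $\|\lambda\|^2\asymp\sup_{\|g\|_{H^m}\le1}\lambda(g)^2+\sum_u\tau_u^2\lambda_u^2$. The first inequality follows from the embedding $H^m\subset C^\nu$.

For the second, let $E=\operatorname{supp}\lambda$. The Cauchy–Schwarz inequality handles the noise term. It remains to show that any $g$ with $\|g\|_{C^\nu}\le1$ agrees on $E$ with a function of $H^m$ norm $O(|E|^{1/2})$.

Let $J_u$ be the Taylor polynomial of $g$ of degree $q$ at $u$. Put $\ell_i=2^{-i}$. Choose nested sets $E_0\subset E_1\subset\cdots$, with $E_i$ a maximal $\ell_i$-separated subset of $E$, and let $E_i=\emptyset$ for $i<0$.

At each level $i\ge0$, take a smooth partition of unity $\{\theta_Q\}$ indexed by the dyadic cubes of side $\ell_i$. Here $\theta_Q$ is supported in the concentric double $2Q$, and $|\partial^\alpha\theta_Q|\lesssim\ell_i^{-|\alpha|}$. Keep only the cubes for which $2Q$ meets $E$. For each, choose $u(Q)\in E_i$ within distance $\ell_i$ of $2Q$. Set
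$$F_0=\sum_{\ell(Q)=1}\theta_QJ_{u(Q)},\qquad F_i=\sum_{\ell(Q)=\ell_i,\ \ell(Q')=\ell_{i-1}}\theta_Q\theta_{Q'}\,(J_{u(Q)}-J_{u(Q')})\quad(i\ge1).$$
On $E$, the sum $F_0+\dots+F_i$ telescopes to $\sum_{\ell(Q)=\ell_i}\theta_QJ_{u(Q)}$, which equals $g$ there for large $i$.

Let $a_i$ be the number of nonzero terms of $F_i$. For such a term with $i\ge1$, the points $u(Q)$ and $u(Q')$ are distinct elements of $E_i$ within $O(\ell_i)$ of $Q$. For a large enough constant integer $c$, they cannot both lie in $E_{i-c}$. Hence $a_i\lesssim|E_i\setminus E_{i-c}|$, which also holds for $i=0$. It follows that $\sum_ia_i\lesssim|E|$.

By Taylor's theorem, each term of $F_i$ has derivatives of order $|\alpha|$ bounded by $O(\ell_i^{\nu-|\alpha|})$. The supports have volume $O(\ell_i^d)$ and bounded overlap. Thus $\|F_i\|_{H^s}^2\lesssim a_i\ell_i^{2(m-s)}$ for integers $0\le s\le m+2$, and by interpolation for $s=m\pm\frac12$. For $i\le j$,
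$$|\langle F_i,F_j\rangle_{H^m}|\le\|F_i\|_{H^{m+1/2}}\|F_j\|_{H^{m-1/2}}\lesssim2^{-(j-i)/2}\sqrt{a_ia_j}.$$
Summing gives $\|\sum_iF_i\|_{H^m}^2\lesssim\sum_ia_i\lesssim|E|$. ∎

### 6.2 Proof of Proposition 2

The kriging error is uncorrelated with $Y(S)$ and has covariance $V_S$ with $Z(x)$. Therefore every $\mu$ supported on $X_N\cup\{x\}$ satisfies
$$\langle\mu,\lambda_S\rangle/\sqrt{V_S}=\mu_x\sqrt{V_S}+\mu(f_S). \tag{7}$$

(a) Take $\mu=\lambda$ in (7). The Cauchy–Schwarz inequality gives $-\lambda(f_S)\ge\sqrt{V_S}-\|\lambda\|$.

(b) On a finite set $A$, the norm $\|\cdot\|_*$ is the support function of the symmetric convex set $\{g|_A+e:\|g\|_{C^\nu}\le1,\ |e|\le\tau\}$. By finite-dimensional duality,
$$\max_{\operatorname{supp}\mu\subset A,\ \|\mu\|_*\le1}\mu(f_S)=\inf\{a>0:\text{some }g\text{ has }\|g\|_{C^\nu}\le a\text{ and }|g-f_S|\le a\tau\text{ on }A\}.$$
By the finiteness principle, the value for $A=X_N\cup\{x\}$ is at most a constant times the largest value over its subsets of at most $k$ points.

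(c) Let $S'=S\cup B$. Any $\mu$ supported on $S'\cup\{x\}$ has $\langle\mu,\lambda_{S'}\rangle=\mu_xV_{S'}$. Put $\eta=\lambda_S/V_S-\lambda_{S'}/V_{S'}$. Then $\|\eta\|^2=1/V_{S'}-1/V_S$, and (7) gives $\xi(f_S)=\sqrt{V_S}\,\langle\xi,\eta\rangle$. Apply the Cauchy–Schwarz inequality. ∎

### 6.3 Proof of Proposition 3

The following estimate for an isolated cluster is used here and in Appendix 6.5.

**Lemma 1.** *Let $\lambda$ be supported on a finite set $E$, let $c\in A\subset E$, and put $r=\operatorname{diam}A$. Suppose that $0<R\le1$, $\operatorname{dist}(A,E\setminus A)\ge R$ and $r\lesssim\ell\lesssim R$. Suppose also that $|\partial^\alpha g(c)|\lesssim\ell^{\nu-|\alpha|}$ for $|\alpha|\le q$, and that $[g]_{\nu+\gamma}\lesssim\ell^{-\gamma}$ on the ball of radius $2r$ about $c$. Then*
$$|\lambda(1_Ag)|\lesssim\{(r/\ell)^\gamma+(\ell/R)^\gamma\}\,\|\lambda\|_*.$$

*Proof.* Let $\chi_s$ be smooth, equal to $1$ on $A$, and supported within $s/2$ of $A$, with $|\partial^\alpha\chi_s|\lesssim s^{-|\alpha|}$. Let $J$ be the Taylor polynomial of $g$ of degree $q$ at $c$. The function
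$$\chi_RJ+\chi_{\min(r,R)}(g-J)$$
equals $1_Ag$ on $E$. The second term is omitted if $r=0$.

On the support of $\chi_R$,
$$|\partial^\alpha J|\lesssim\sum_{j=|\alpha|}^q\ell^{\nu-j}R^{j-|\alpha|}\lesssim(\ell/R)^\gamma R^{\nu-|\alpha|}.$$
By the product rule, $\|\chi_RJ\|_{C^\nu}\lesssim(\ell/R)^\gamma$.

On the ball of radius $2r$, Taylor's theorem gives $|\partial^\alpha(g-J)|\lesssim(r/\ell)^\gamma r^{\nu-|\alpha|}$ for $|\alpha|\le q$, and $[g-J]_\nu\lesssim(r/\ell)^\gamma$. Since $\min(r,R)\asymp r\lesssim1$, the second term has $C^\nu$ norm $O((r/\ell)^\gamma)$. ∎

For the first claim of Proposition 3, let $\|g\|_{C^\nu}\le1$. Let $J_Q$ be its Taylor polynomial of degree $q$ at the center of $Q$ if $\ell(Q)\le1$, and let $J_Q=0$ otherwise. Write $Q^+$ for the dyadic parent of $Q$. Then
$$g=\sum_{\ell(Q)\le1}1_Q(J_Q-J_{Q^+}),\qquad\sup_Q|J_Q-J_{Q^+}|\lesssim\ell(Q)^\nu .$$
Applying $\lambda$ proves the claim.

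The second claim uses the shifting argument of Chan (1998). Let $E=\operatorname{supp}\lambda$. Since $M$ is odd, at each dyadic scale $\ell\le1$ the cube boundaries of the $M$ grids in a given coordinate are distinct and spaced $\ell/M$ apart.

Given distinct $u,v\in E$ with $M|u-v|<1$, take the least dyadic $\ell>M|u-v|$. At most $d$ grids separate $u$ from $v$ at this scale. As $M>dk^2$, some grid separates none of these pairs at their respective scales. In that grid, for all $u,v\in E$, a cube of side at most $1$ containing $u$ but not $v$ has side at most $M|u-v|$.

Group the cubes of side at most $1$ that meet $E$ according to $A=Q\cap E$. There are at most $2^k$ groups, each with at most one cube per scale. Put $r=\operatorname{diam}A$ and $R=\min\{1,\operatorname{dist}(A,E\setminus A)\}$. The sides in the group satisfy $r/\sqrt d\le\ell\le MR$.

By equivalence of norms on $\Pi$, Lemma 1 applies to $g=\ell^\nu P$ whenever $P\in\Pi$ and $\sup_Q|P|\le1$. Hence
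$$\ell^\nu|\lambda|_Q\lesssim\{(r/\ell)^\gamma+(\ell/R)^\gamma\}\|\lambda\|_*.$$
The sum over the dyadic $\ell$ in this range is $O(\|\lambda\|_*)$. ∎

### 6.4 Proof of Proposition 4

**The tree.** The construction is a version of the balanced box decomposition of Arya et al. (1998). Let a ring $G=Q\setminus Q^\circ$ contain $s\ge2$ points of $E$. Let $R\subset Q$ be the smallest dyadic cube containing more than $s/2$ of them. It contains their coordinatewise median. It can therefore be found in $O(s)$ operations, by selection among the smallest cubes containing that median and each point. Split $G$ as follows.

- If $Q^\circ$ is empty or contained in $R$, take $Q\setminus R$ and the $2^d$ dyadic children of $R$. Remove $Q^\circ$ from the child containing it.
- Otherwise $Q^\circ$ and $R$ are disjoint, and we let $R'$ be the smallest cube containing both. Take $Q\setminus R'$, the dyadic children of $R'$, and those of $R$. Remove $Q^\circ$ and $R$ from the two different children of $R'$ that contain them.

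Discard pieces containing no point of $E$. Each remaining piece is a ring with at most $s/2$ points, and each cube it owns is owned by $G$. For any two pieces, either their outer cubes are disjoint or one outer cube lies in the hole of the other piece, so they own no common cube. Recursion gives (a) in $O(|E|\log(2|E|))$ operations.

**Two computational facts.** For $\mu$ supported in a cube $Q$, define $\|\mu\|_Q$ as $\|\mu\|_{\mathcal D}$, but sum only over cubes contained in $Q$. If $\mu$ annihilates $\Pi$, then $\|\mu\|_Q=\|\mu\|_{\mathcal D}$.

First, consider the combinations supported on a given set of $O(1)$ points of $Q$. On this space, a Euclidean norm uniformly equivalent to $\|\cdot\|_Q$ can be computed in $O(1)$ operations. Indeed, the relevant cubes form $O(1)$ chains according to their intersection $A$ with the set. Fix $c_A\in A$. Along the chain,
$$|\mu|_{Q'}\asymp\sum_{|\alpha|\le p}\ell(Q')^{-|\alpha|}\,\big|\mu(1_A(\cdot-c_A)^\alpha)\big|.$$
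The sums over scales are geometric series. For a singleton $A$ the chain is infinite, but only $\alpha=0$ contributes. So $\|\mu\|_Q$ is equivalent to the sum of the absolute values of $O(1)$ explicit linear forms, and hence to the square root of the sum of their squares.

Second, given a finite family of vectors in $\mathbb R^D$ with $D=O(1)$, one can select in linear time at most $D$ of them that span every member with coefficients bounded by $2^D$. This is an approximate barycentric spanner in the sense of Awerbuch and Kleinberg (2008). To obtain it, run Gram–Schmidt orthogonalization, always pivoting on the largest residual. In the $i$th orthogonal direction no member has a larger component than the $i$th pivot. The coefficients of any member therefore satisfy $|\beta_i|\le1+\sum_{j>i}|\beta_j|$, which gives the bound.

**The landmarks.** Fix a set of $\dim\Pi$ points in the open unit cube that is unisolvent for $\Pi$. If $G$ has a nonempty hole of side at most $1$, let $W_G$ be the scaled copy of this set in the hole. Otherwise let $W_G=\emptyset$. These are auxiliary points, and $\tau$ and $f$ are taken to be zero on them.

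We construct $L_t(G)$ and prove (b) by induction on $t$, starting from $L_0(G)=\emptyset$. For a leaf and $t\ge1$, put $L_t(G)=E\cap G$, so that (b) holds with $\zeta=0$. Define the *block* $B_t(G')$ to be $E\cap G'$ if $G'$ is a leaf, and the union of the sets $L_{t-1}$ of its children otherwise.

Fix an internal ring $G$. For every $G'$ in its subtree, including $G$ itself, consider the combinations supported on $B_t(G')\cup W_G$. Compute a basis of this space that is orthonormal for the Euclidean norm equivalent to $\|\cdot\|_{Q_G}$. Collect all these basis elements into the *pool* of $G$.

The *signature* of a combination lists its values on a basis of $\Pi$, its value on $f$, and its weights on $W_G$. Apply the second fact to the signatures of the pool, obtaining elements $\eta_1,\eta_2,\dots$. Set
$$L_t(G)=G\cap\bigcup_i\operatorname{supp}\eta_i .$$
This is a subset of $E$ of bounded size. Each pair $(G,G')$ costs $O(1)$ operations, and there are $O(|E|\log(2|E|))$ pairs. Each pool can be discarded after use.

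**Verification of (b).** We may assume $1_G\lambda\ne0$. Let $G'$ be the lowest ring in the subtree of $G$ that contains the support of $1_G\lambda$. If $G'$ is a leaf, put $\lambda'=\lambda$. Otherwise each child of $G'$ contains at most $t-1$ support points, and we obtain $\lambda'$ by adding to $\lambda$ the corrections given by the induction hypothesis for these children. In both cases $1_G\lambda'$ is supported on $B_t(G')$, and $\|\lambda'\|_{\mathcal D}\lesssim\|\lambda\|_{\mathcal D}$.

If $W_G$ is nonempty, let $\omega$ be the combination on $W_G$ that agrees with $1_{Q_G^\circ}\lambda'$ on $\Pi$. Testing against Lagrange polynomials gives $\sum_w|\omega_w|\lesssim|\lambda'|_{Q_G^\circ}$. If $W_G$ is empty, let $\omega=0$. Put $\mu=1_G\lambda'+\omega$.

A cube $Q'$ of side at most $1$ owned by $G$ either misses the hole or contains it. In both cases $|\mu|_{Q'}=|\lambda'|_{Q'}$. The cubes inside the hole contribute $O(\ell(Q_G^\circ)^\nu\sum_w|\omega_w|)$ to $\|\mu\|_{Q_G}$. Hence $\|\mu\|_{Q_G}\lesssim\|\lambda'\|_{\mathcal D}$.

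Expand $\mu$ in the basis belonging to $G'$, and then expand the signature of each basis element in those of the $\eta_i$. This gives $\mu'=\sum_i\beta_i\eta_i$ with the same signature as $\mu$ and
$$\|\mu'\|_{Q_G}\lesssim\sum_i|\beta_i|\lesssim\|\mu\|_{Q_G}.$$
The difference $\mu'-\mu$ vanishes on $W_G$ and annihilates $\Pi$ and $f$. In particular,
$$\|\mu'-\mu\|_{\mathcal D}=\|\mu'-\mu\|_{Q_G}\lesssim\|\lambda\|_{\mathcal D}.$$
The combination $\zeta=(\lambda'-\lambda)+(\mu'-\mu)$ now has all the required properties, since $1_G\lambda+\zeta=1_G\mu'$. The constants grow with $t$ but not with the depth of the tree. ∎

### 6.5 Proof of Proposition 5

Write $\psi=\psi_S$ and $\hat\lambda=\lambda_S/\sqrt{V_S}$. Proposition 1 gives $\|\hat\lambda\|_*\lesssim\sqrt n$. For $\ell(Q)\le1$, let $P_Q\in\Pi$ interpolate $\psi$ on the copy of the unisolvent set in $Q$. For $\ell(Q)\ge2$, let $P_Q=0$. We first show that
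$$\sup_Q|\psi-P_Q|\lesssim\ell^\nu/n\qquad\text{if }Q\text{ is inactive and }\ell=\ell(Q)\le2. \tag{8}$$

Fix $z\in Q$. Then $\psi(z)-P_Q(z)=\xi(\psi)$ for a combination $\xi$ supported in $Q$, with $\sum_u|\xi_u|\lesssim1$. If $\ell\le1$, this $\xi$ annihilates $\Pi$. We have $\xi(\psi)=\ell^\nu\hat\lambda(g)$, where $g(v)=\ell^{-\nu}\xi(\Phi(\cdot,v))$. It suffices to show that $|\hat\lambda(g)|\lesssim n^{-2}\|\hat\lambda\|_*$.

By (1), $g=\int_0^\infty g_t\,dt/t$, where for $|\alpha|\le q+1$
$$|\partial^\alpha g_t(v)|\lesssim\ell^{-\nu}t^{2\nu-|\alpha|}\min(1,\ell/t)^{p+1}\exp\{-\operatorname{dist}(v,Q)^2/(8t^2)\}.$$
The factor $\min(1,\ell/t)^{p+1}$ comes from Taylor expansion of the Gaussian on $Q$ when $\ell\le1$, and from $e^{-t^2}$ when $\ell=2$. Interpolation between the orders $q$ and $q+1$ gives $[g_t]_{\nu+\gamma}\lesssim\ell^{-\nu}t^{\nu-\gamma}\min(1,\ell/t)^{p+1}$. Since $\gamma<\nu$ and $p+1>2\nu$, integration yields
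$$|\partial^\alpha g|\lesssim\ell^{\nu-|\alpha|}\quad(|\alpha|\le q),\qquad[g]_{\nu+\gamma}\lesssim\ell^{-\gamma}, \tag{9}$$
and, away from $Q$,
$$|\partial^\alpha g(v)|\lesssim\ell^{p+1-\nu}\operatorname{dist}(v,Q)^{2\nu-p-1-|\alpha|}\qquad(|\alpha|\le q+1).$$

For $a\ge1$, multiply $g$ by a smooth cutoff that vanishes within $a\ell/2$ of $Q$ and equals $1$ at distance at least $a\ell$. The product $g^{[a]}$ has derivatives bounded by $O(a^{-(p+1-\nu)}(a\ell)^{\nu-|\alpha|})$ for $|\alpha|\le q+1$. As $\ell\le2$,
$$\|g^{[a]}\|_{C^\nu}\lesssim a^{-(p+1-2\nu)}\le n^{-2}\qquad\text{for }a\ge\rho. \tag{10}$$

If every point of $S\cup\{x\}$ is at distance at least $\rho\ell$ from $Q$, then $\hat\lambda(g)=\hat\lambda(g^{[\rho]})$, and (10) gives the required bound.

Otherwise choose $c\in S\cup\{x\}$ with $\operatorname{dist}(c,Q)<\rho\ell$. The marker $(c,1)$ fails (2), so $\Lambda\ell<1$. Let $A$ consist of $c$ and the points joined to it by paths of spanning tree edges shorter than $\ell/(n\Lambda)$. Then $\operatorname{diam}A\le\ell/\Lambda$, and $A$ lies within $2\rho\ell$ of $Q$.

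A spanning tree edge leaving $A$ has length at least $\ell/(n\Lambda)$. Since its marker fails (2), its length exceeds $\Lambda\ell$. By the cut property of minimum spanning trees, all other points of $S\cup\{x\}$ are farther than $\Lambda\ell$ from $A$.

For large $n$, those points are at distance at least $\Lambda\ell/2$ from $Q$, while $A$ lies within $\Lambda\ell/4$ of $Q$. Therefore
$$\hat\lambda(g)=\hat\lambda(1_Ag)+\hat\lambda(g^{[\Lambda/2]}).$$
By (9) and Lemma 1 with $R=\Lambda\ell$, the first term is $O(\Lambda^{-\gamma}\|\hat\lambda\|_*)=O(n^{-2}\|\hat\lambda\|_*)$. The second obeys the same bound by (10). This proves (8).

Now let $u\in G$. Every cube $Q\subset Q_G$ containing $u$ is owned by $G$ and hence inactive. By (8),
$$\psi(u)=P_{Q_G}(u)+\sum_{u\in Q\subsetneq Q_G}(P_Q-P_{Q^+})(u).$$
The terms with $\ell(Q)\ge2$ vanish. Each other term of the sum is a polynomial in $\Pi$ of size $O(\ell(Q)^\nu/n)$ on $Q$. Applying $\zeta$, which annihilates $P_{Q_G}$, gives $|\zeta(\psi)|\lesssim\|\zeta\|_{\mathcal D}/n$. ∎

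### 6.6 Proof of Theorem 1

Take $n_0\ge b_0$ large enough for Proposition 5. Each batch has at most $b_0$ points, so $|S|\le n$ throughout.

**Cost.** The preprocessing bounds follow from Proposition 4. At each stage, updating the Cholesky factor, solving for $\lambda_S$ and computing the spanning tree take $O(n^2)$ operations.

By Proposition 4(a), the rings containing a given point, or owning a given cube, lie on one path from the root. So Step 3 takes $O(n^{1+\delta}\log N)$ operations, and $|\mathcal C|$ obeys the same bound. Step 4 takes $O(|\mathcal C|(n+\log|\mathcal C|))$ operations, including the evaluation of $f_S$. Summing over at most $n$ stages gives the stated cost.

**One stage.** Take $\mu$ from Proposition 2(b). By Proposition 3, $\|\mu\|_{\mathcal D}\lesssim1$ in some grid. Work in that grid. The root contains $x$ and is open, so the terminal rings partition $X_N$.

For each closed terminal ring $G$ meeting $\operatorname{supp}\mu$, take the correction $\zeta_G$ of Proposition 4(b). This is permitted because $x\notin G$. There are at most $k$ such rings. Any remaining support point is either $x$ or the landmark of an open leaf. So $\mu'=\mu+\sum_G\zeta_G$ is supported on at most $k'$ points of $\mathcal C$, and $\|\mu'\|_{\mathcal D}\lesssim1$.

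At the design points of a closed ring, $f_S=\psi_S$. Proposition 5 therefore gives $\mu'(f_S)\ge\mu(f_S)-O(1/n)$.

Next apply Proposition 4(b) to $\mu'$ at the root built in Step 4. This gives $\mu''$ supported on $B\cup\{x\}$ with $\mu''(f_S)=\mu'(f_S)$. By Propositions 1 and 3,
$$\|\mu''\|\lesssim\|\mu''\|_*\lesssim\|\mu''\|_{\mathcal D}\lesssim1 .$$
Proposition 2(c) now provides constants $c_1,C_1>0$ such that
$$\Delta_S\ge C_1/n\quad\Longrightarrow\quad V_S/V_{S\cup B}\ge1+c_1\Delta_S^2. \tag{11}$$

**All stages.** The remaining argument is a variant of the usual recursion for greedy approximation (Barron et al., 2008). Fix a predictor $\lambda$, and put $a=\|\lambda\|$ and $b=\|\lambda\|_*$. By Proposition 1, $a\le C_2b$. Let $S_j$ be the sub-design after $j$ stages, and write $V_j=V_{S_j}$, $\epsilon_j=V_j-a^2$ and $J=\lfloor n/b_0\rfloor$.

Choose $C_3$ with $C_3/(2C_2+\sqrt{C_3})\ge C_1$. If $\epsilon_J\le C_3b^2/n$, then (3) holds. Otherwise $\epsilon_j>C_3b^2/n$ for all $j\le J$. Since $\epsilon/(2a+\sqrt\epsilon)$ increases with $\epsilon$, Proposition 2(a) gives
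$$\Delta_{S_j}\ge\frac{\epsilon_j}{b(\sqrt{V_j}+a)}\ge\frac{\epsilon_j}{b(2a+\sqrt{\epsilon_j})}\ge\frac{C_1}n .$$
The first of these inequalities also gives $\Delta_{S_j}^2\ge\epsilon_j^2/(4b^2V_j)$. By (11), for $j<J$,
$$\frac1{\epsilon_{j+1}}-\frac1{\epsilon_j}=\frac{V_j-V_{j+1}}{\epsilon_j\epsilon_{j+1}}\ge\frac{c_1}{4b^2}\cdot\frac{\epsilon_j/V_j}{\epsilon_{j+1}/V_{j+1}}\ge\frac{c_1}{4b^2}.$$
The last step holds because $\epsilon_j/V_j=1-a^2/V_j$ is nonincreasing. Thus $\epsilon_J\le4b^2/(c_1J)\lesssim b^2/n$, which proves (3).

For (4), take $\lambda=\lambda_T$. If $T$ is nonempty, Proposition 1 gives $\|\lambda_T\|_*^2\lesssim|T|V_T$. If $T$ is empty, (4) is immediate. ∎

### 6.7 Proof of Theorem 2

Build the ring trees for the whole design, with all landmark sets initially empty. Insert the points in order. We maintain Proposition 4(b) with $E$ equal to the set inserted so far, using a variant of the logarithmic method of Bentley and Saxe (1980).

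When $u$ is inserted, update $L_t$ successively for $t=1,\dots,k$. Only the blocks and landmarks on the path to the leaf of $u$ need to change. Each ring $G$ on that path receives $O(\log N)$ new pool elements. Old elements may stay in the pool, since they have bounded norm and are supported on inserted points and $W_G$.

Select from the pool in three rounds, each using the Gram–Schmidt selection of Appendix 6.4.

1. Reduce the new elements to a packet of size $O(1)$, and number the packets of $G$ consecutively.
2. Whenever a dyadic interval of packet numbers is completed, reduce the union of its packets and store the result.
3. Partition all current packets into $O(\log N)$ such intervals, and reduce the union of their stored results.

Only three reductions are composed. So every signature in the pool is a combination of the final ones with bounded coefficients, which is all that the verification of Proposition 4(b) requires. The amortized cost is $O(\log N)$ per ring, and hence $O(\log^2N)$ per insertion.

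Just before inserting $u_i$, run Algorithm 1 with target $Z(u_i)$, treating $u_i$ as a noise-free point off the current design. The proof of Theorem 1 applies unchanged and gives $V_{S_i}\le(1+C|T_i|/n)V_{T_i}$. This inequality persists when $\tau_{u_i}^2$ is added to both variances. Take logarithms, use $\log(1+y)\le y$, and sum in (5). The $N$ queries and insertions together take $O(Nn^{3+\delta}\log^2N)$ operations. ∎

### 6.8 Construction for Section 4.1

Identify the $\mathbf e_1$-axis with $\mathbb R$. We build $D$ one point at a time. Suppose that the regression of $Z_1$ on $Z(0),Z(D)$ gives nonzero weight $w_u$ to every $u\in D$. Let $c(t)$ be the covariance of its residual with $Z(t\mathbf e_1)$. The function $c$ is continuous, vanishes on $D\cup\{0\}$, and is analytic elsewhere.

We claim that $c(t)\ne0$ for arbitrarily large $t$. If $D$ is empty, then $c(t)=-\phi'(t)>0$ for $t>0$. Otherwise let $y=\max D$, and let $y^-$ be its predecessor in $D\cup\{0\}$.

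The formula $K_\nu=\pi(I_{-\nu}-I_\nu)/(2\sin\nu\pi)$ gives
$$\phi(|t|)=\phi_0(t^2)+|t|^{2\nu}\phi_1(t^2),$$
where $\phi_0$ and $\phi_1$ are entire and $\phi_1$ has no zero on $[0,\infty)$. Hence $c(t)+w_y|t-y|^{2\nu}\phi_1((t-y)^2)$ is analytic on $(y^-,\infty)$.

Suppose that $c$ vanished on $(y,\infty)$. Then $(t-y)^{2\nu}$ would continue analytically across $y$, so $2\nu$ would be an integer, necessarily odd. Continuation would give
$$c(t)=-2w_y|t-y|^{2\nu}\phi_1((t-y)^2)\qquad\text{on }(y^-,y),$$
contradicting $c(y^-)=0$. The claim follows by analyticity.

Add a large $t$ with $c(t)\ne0$ to $D$. Its weight is $c(t)/\operatorname{Var}\{Z(t\mathbf e_1)\mid Z(0),Z(D)\}$, which is nonzero. The changes in the old weights tend to zero as $t\to\infty$, so those weights remain nonzero for large $t$. ∎
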